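# Cube Handling in Long Single-Checker Backgammon Races

Claude

*Autonomous unpublished manuscript*

## Abstract

The cube decision points of a long money race are determined with an error that tends to zero pips. The setting is the single-checker model of backgammon, with no gammons and with bounded, aperiodic dice that have a common mean.

When both players use the same dice, the cash point lies $\kappa/2$ pips short of the Keeler–Spencer 80% point, where $\kappa$ is an explicit overshoot statistic of the dice. When the dice differ, each player has a separate $\kappa$. If these are unequal, then in a race of $n$ rounds the cube is asymptotically worth an explicit multiple of $\log n$ pips to one player. That player's take point is below the live cube value of 20% in every sufficiently long race.

Both results come from a renewal equation, in which every later redouble has as much weight in the current take point as the next redouble does.

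## 1. Cube decisions in a long race

*Background*

Keeler and Spencer [1] showed that if the probability of winning moves continuously and there are no gammons, the take point is 20% and the time to double is 80%. Real games move in jumps, and much of the later work on the cube concerns the resulting correction.

Janowski [2] expressed the correction through a cube life index. Higgins [3] related that index to the expected absolute jump in win probability, the jump volatility. He distinguished the *local* volatility of the present position from the *remote* volatility that will prevail if the game turns around, and argued that the take point depends on the latter. In his model the remote volatility is an input, estimated from self-play. It is not derived from the rules of a game, and one value serves for all later turnarounds.

This paper derives the correction from the rules, for the standard model of a race. Race models have been solved numerically by Keeler and Spencer [1], Zadeh and Kobliska [4] and Thorp [5], and their cubeless probabilities were approximated by Ross, Benjamin and Munson [6]. Players use empirical rules such as Trice's [7, 8]. Ju et al. [9] obtained exact thresholds for variants of the continuous game. I know of no earlier determination of the correction to 20% in a race.

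Overshoot corrections for one-player stopping problems go back to Chernoff [10]; see also [11]. The timing of a single double turns out to be a zero-drift case of the parking problem of Woodroofe, Lerche and Keener [12], and the use of overshoot quantiles to solve it is their idea. The main work here is to combine an unbounded sequence of such doubles, made on ever shorter time scales.

*The race model*

Players A and B need $x$ and $y$ pips. They roll alternately, and the first whose count reaches zero or less wins. All rolls are independent, with laws $D_A$ and $D_B$. Throughout I assume that:

- each law is supported on a finite set of positive integers;
- each is aperiodic, meaning that the differences of its values have greatest common divisor 1;
- the two have the same mean $\mu$.

A player with access to the cube may double before rolling. The cube is unlimited, and there are no gammons or beavers. The game is finite, so backward induction defines all equities.

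Let $\sigma^2=\operatorname{Var}D_A+\operatorname{Var}D_B$. A's **lead**, the **length** of the race in rounds, and the standardized lead are

$$d=y-x,\qquad n=\frac{x+y}{2\mu},\qquad z=\frac{d}{\sigma\sqrt n}.$$

Write $P$ for A's cubeless probability of winning. Per unit of the current stake, $V_A$ is A's equity when A owns the cube, $V_B$ is B's equity when B owns it, and $V_C$ is A's equity with a centered cube.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put

$$z_*=\Phi^{-1}(4/5)\approx0.8416,\qquad g(n)=\frac{\varphi(z_*)}{\sigma\sqrt n}.$$

By Lemma 2 below, $g(n)$ is asymptotically the value of one pip in probability near the 80% point. With A on roll, that point is asymptotically at the lead

$$d_{80}(n)=z_*\sigma\sqrt n-e_A,$$

where $e_A$ is a constant. For equal dice $e_A=\mu/2$.

Between two of A's cube decisions the lead changes by $X=D_A-D_B$. Let $H$ be the first strictly positive value of a random walk started at 0 with steps distributed as $X$. Let $R$ have density $\Pr(H>r)/\mathbb EH$ for $r>0$. Define

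$$q_A=\text{the median of }R,\qquad q'_A=\text{the }\tfrac23\text{-quantile of }R,\qquad \kappa_A=\mathbb E|R-q_A|.$$

I call $\kappa_A$ the **timing cost** of A. Define $q_B,q'_B,\kappa_B$ in the same way from $-X$.

An action has **threshold** $\gamma(n)$ if the following holds for every $\varepsilon>0$ and all large $n$: the action is optimal when $d\ge\gamma(n)+\varepsilon$, and is not optimal when $d\le\gamma(n)-\varepsilon$.

*Equal dice*

**Theorem 1.** *Suppose $D_A$ and $D_B$ have the same law, and drop the subscripts. With A on roll, the threshold for B to pass a double is*

$$\gamma(n)=z_*\sigma\sqrt n-\frac{\mu+\kappa}{2}.$$

*The threshold for a redouble is $\gamma(n)-q$, and for an initial double it is $\gamma(n)-q'$. As a cubeless probability, the take point is*

$$TP=\frac15+\frac\kappa2\,g(n)+o(n^{-1/2}).$$

*Uniformly for $z$ in compact subsets of $(-\infty,z_*)$,*

$$V_A=-1+\frac52\left(P-\frac\kappa2\,\frac{\varphi(z)}{\sigma\sqrt n}\right)+o(n^{-1/2}).$$

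So the live cube equity $-1+\frac52P$ becomes correct to this order once the cube owner is charged $\kappa/2$ extra pips.

*Unequal dice*

In general the charge need not stay bounded. Put

$$\Theta=\int_{-z_*}^{z_*}\frac{dr}{\varphi(r)}\approx4.775,\qquad \rho=\frac{\kappa_A-\kappa_B}{2\Theta}.$$

**Theorem 2.** *There are constants $b_A,b_B$ with $b_A+b_B=(\kappa_A+\kappa_B)/2$ for which the handicaps*

$$\beta_A(n)=b_A+\rho\log n,\qquad \beta_B(n)=b_B-\rho\log n$$

*have the following properties.*

*(a) With A on roll, the threshold for B to pass is $\gamma_A(n)=d_{80}(n)-\beta_B(n)$. The thresholds for A's redouble and initial double are $\gamma_A(n)-q_A$ and $\gamma_A(n)-q'_A$.*

*(b) B's take point is $TP_B=\frac15+g(n)\big(\beta_B(n)+o(1)\big)$.*

*(c) Uniformly for $z$ in compact subsets of $(-\infty,z_*)$,*

$$V_A=-1+\frac52\left(P-\frac{\varphi(z)}{\sigma\sqrt n}\big(\rho\log n+O(1)\big)\right).$$

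*(d) Uniformly for $|z|\le\frac12$,*

$$V_C=\frac{10}3\left(P-\frac12-\frac{\varphi(z)}{\sigma\sqrt n}\big(\rho\log n+O(\log\log n)\big)\right).$$

*The same statements hold with the players exchanged, which reverses the signs of $d$, $z$ and $\rho$.*

If $\kappa_A>\kappa_B$, part (d) says that A needs a head start of about $\rho\log n$ pips to make the centered-cube game fair. Without the cube a bounded adjustment is enough.

Both theorems are proved in Appendix 1.

*Why remote doubles matter*

Here is the mechanism, informally. A player who takes at 20% gets back to 80% one time in four. An error at the next double therefore reaches the present take point multiplied by $-\frac14$, as in [9]. This suggests that distant redoubles hardly matter.

In a race, however, a comeback uses up pips. Given that it happens, a pip is then worth on average *four* times as much probability as it is now. The two factors cancel, and A's handicap in pips behaves like

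$$\kappa_A-\kappa_B+\kappa_A-\kappa_B+\cdots,$$

with a random number of terms whose mean is about $(\log n)/\Theta$. For equal costs the sum averages to $\kappa/2$. For unequal costs it grows like $\rho\log n$.

## 2. Evaluating the timing cost

*Backgammon dice*

For ordinary dice, with doubles counted twice, $\mu=49/6$ and $\sigma^2=665/18$. The numerical calculation in Appendix 2 gives

$$\kappa\approx2.99,\qquad q\approx3.0,\qquad q'\approx4.9.$$

Theorem 1 then puts the pass threshold near

$$d=1.266\sqrt{x+y}-5.58,$$

and the take point near $0.2+0.069/\sqrt n$.

A standard players' rule says that the last lead at which to take is 10% of the leader's count, rounded down, plus 2 [8]. The table compares it with the asymptotic formulas.

| Leader's count $x$ | 70 | 80 | 90 | 100 | 110 | 120 |
|---|---|---|---|---|---|---|
| 80% lead, $d_{80}$ | 11.5 | 12.5 | 13.5 | 14.5 | 15.3 | 16.2 |
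| Pass threshold in Theorem 1 | 9.9 | 11.0 | 12.0 | 12.9 | 13.8 | 14.6 |
| Players' rule: last take / first pass | 9/10 | 10/11 | 11/12 | 12/13 | 13/14 | 14/15 |

Trice recommends redoubling within three pips of the last take and doubling within four [7]. Theorem 1 shows that windows of constant width in pips are the right form in this model, and gives similar widths.

These comparisons are only illustrations. The theorem is a limit statement about one checker, while the rules are for fifteen.

*A pair of unequal dice*

Let A roll 1, 2, 3 with probabilities $\frac23,\frac16,\frac16$. Let B roll 1 or 2 with equal probability. Both means are $\frac32$.

B's lead rises by at most one pip per round. So B's $R$ is uniform on $(0,1)$, and $\kappa_B=\frac14$.

For A, the Wiener–Hopf factorization (fact F4 in Appendix 1) is

$$1-\mathbb E\xi^X=\left(1-\tfrac34\xi-\tfrac14\xi^2\right)\cdot\tfrac13\left(1-\xi^{-1}\right).$$

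Thus $H$ equals 1 or 2 with probabilities $\frac34,\frac14$. The density of $R$ is $\frac45$ on $(0,1)$ and $\frac15$ on $(1,2)$, giving $q_A=\frac58$ and $\kappa_A=\frac{31}{80}$.

Hence $\rho=11/(160\,\Theta)>0$, and the logarithmic term in Theorem 2 does occur.

## 3. Connection to the Janowski and Higgins models

Without gammons, Janowski's take point is $1/(4+x_J)$, where $x_J$ is the cube life index. Higgins's linear approximation gives $1/(5-25\alpha_r/8)$, where $\alpha_r$ is the remote jump volatility. By Theorem 2(b), the values that reproduce the true take point of player $i$ are

$$x_J=1-25\,g(n)\big(\beta_i(n)+o(1)\big),\qquad \alpha_r=8\,g(n)\big(\beta_i(n)+o(1)\big).$$

By Lemma 2, the local jump volatility at either cash point is $\alpha_l\sim g(n)\,\mathbb E|X|$.

For equal dice it follows that

$$\frac{\alpha_r}{\alpha_l}\longrightarrow\frac{4\kappa}{\mathbb E|X|}.$$

In a long race, then, the remote volatility needs no separate estimate. It is a fixed multiple of the local one. The multiple depends on the dice: it is about 2.85 for backgammon dice, and exactly 2 for a fair roll of 1 or 2.

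If $\kappa_A>\kappa_B$, the two players still have asymptotically equal local volatilities. Yet A's implied ratio $\alpha_r/\alpha_l$ tends to $+\infty$ and B's tends to $-\infty$. In all sufficiently long races B's take point is below 20% and B's cube life index exceeds 1.

By Theorem 2(c), B's equity as cube owner then also exceeds the live cube equity, which [3] treats as an upper bound. This happens although the local jumps tend to zero. It requires an asymmetric jump distribution, a case that the derivation in [3] excludes.

## 4. Conclusions

For the single-checker race with equal dice, the take, redouble and initial double thresholds are explicit up to $o(1)$ pips. The statistic that sets the take point is the timing cost $\kappa$, and its coefficient $\frac12$ reflects the whole sequence of later redoubles.

For dice with a common mean and unequal timing costs, the same sequence produces a handicap that grows logarithmically with the length of the race.

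In the unequal case I prove that $b_A$ and $b_B$ exist but identify only their sum. The theorems give no numerical error bound at a specified length, and they do not cover contact, gammons or the fifteen-checker bear-off.

## Appendix 1: proofs

*Conventions and standard facts*

A state $s$ consists of the two counts and the player on roll. The cubeless game from $s$ is $s_0=s,s_1,s_2,\dots$, one roll at a time, and $n_\tau$ is the length of $s_\tau$. Every statement has a *mirror image* with the players exchanged.

Write $t=\log n$ for the starting length $n$. A quantity is **negligible** if it is $O(n^{-c})$ for some $c>0$. A negligible quantity remains so after multiplication by any fixed power of $t$. Constants may depend on the dice and on any compact set or exponent that has been fixed.

Besides Hoeffding's maximal inequality and Donsker's theorem, I use the following facts. In them $S_k$ is a random walk with bounded, nonconstant, integer steps $X$.

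- **F1.** If the step law is aperiodic, the total variation distance between $S_k$ and $S_k+1$ is $O(k^{-1/2})$ [13, Ch. VII].
- **F2.** If the mean is zero, then $\Pr(\max_{j\le k}S_j<r)=O((1+r)/\sqrt k)$ for $r\ge0$ [14, §5.1].
- **F3.** If the mean is zero and the variance is $\sigma^2$, the walk can be coupled to a Brownian motion $W$ so that $\max_{k\le n}|S_k-\sigma W_k|\le t^2$ with probability $1-O(1/n)$ [15].
- **F4.** If the mean is zero, let $H$ be the first positive value and $-H'$ the first nonpositive value among $S_1,S_2,\dots$. Then $1-\mathbb E\xi^X=(1-\mathbb E\xi^H)(1-\mathbb E\xi^{-H'})$ [16, XVIII.3].
- **F5.** Let $T>0$ have no atoms and finite mean. Let $f$ be locally bounded and zero on $(-\infty,0)$. If $f(t)-\mathbb Ef(t-T)=r(t)$, where $r$ is bounded, almost everywhere continuous and $O(t^{-2})$, then $f(t)\to\int r/\mathbb ET$. This is the key renewal theorem [16, XI.1].

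*The exact recursion*

With A on roll, $V_B(s)=\mathbb EV_B(s_1)$, and both $V=V_A$ and $V=V_C$ satisfy

$$V(s)=\max\big\{\mathbb EV(s_1),\ \min(1,-2V_B(s))\big\}.$$

By induction all equities lie in $[-1,1]$. Define **losses** relative to the live cube formulas by

$$V_A=-1+\tfrac52(P-\ell_A),\quad V_B=-1+\tfrac52(1-P-\ell_B),\quad V_C=\tfrac{10}3\left(P-\tfrac12-\ell_C\right).$$

The mirror image of $\ell_C$ is $-\ell_C$. Put

$$u=P-\tfrac45+\ell_B,\qquad w_\theta(r)=\max(r,-\theta r).$$

Then $-2V_B=1+5u$, so B takes if $u<0$ and passes if $u>0$. Since $P(s_k)$ is a martingale, the recursion with A on roll becomes

$$\ell(s)=\min\big\{\mathbb E\ell(s_1),\ w_\theta(u(s))-\ell_B(s)\big\},\qquad(\ell,\theta)=(\ell_A,1)\text{ or }(\ell_C,\tfrac12).\tag{1}$$

If $u\ge0$, doubling earns the maximum equity 1, and $\ell_A=\ell_C=P-\frac45$.

**Lemma 1.** *With A on roll:*

*(i) $u<0$ if $P<\frac34$, and $u>0$ if $P>\frac{13}{16}$;*

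*(ii) $w_1(u)-\ell_B\ge0$ unless $\frac23<P<\frac45$;*

*(iii) A neither doubles nor redoubles if $P<\frac12$.*

*Proof.* An owner may decline ever to double, so $V_B\ge1-2P$. A's payoff from doubling is therefore at most $\min(1,4P-2)\le-1+\frac83P$. The last expression is a martingale that also dominates the terminal payoff, so $V_A\le-1+\frac83P$.

These bounds and their mirror images give

$$-\tfrac1{15}(1-P)\le\ell_B\le\tfrac15(1-P),$$

which implies (i). It also implies (ii), because

$$w_1(u)-\ell_B=\max\left(P-\tfrac45,\ \tfrac45-P-2\ell_B\right)\ge\max\left(P-\tfrac45,\ \tfrac{2-3P}5\right).$$

For (iii), A can secure at least $-V_B$ by never turning the cube at its present level. Doubling gives at most $-2V_B$, and $V_B>0$ when $P<\frac12$. ∎

*Measuring losses in pips*

Let $m\ge1$ be the loser's remaining count at the end of the cubeless game, and define

$$h(s)=\tfrac12\,\mathbb E\,2^{-m}.$$

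This function is strictly positive and symmetric in the players, and $h(s_k)$ is an exact martingale. The next lemma shows that it is also asymptotically the value of a pip. Thus $\ell/h$ is a loss measured in pips.

**Lemma 2.** *Uniformly for bounded $z$,*

$$P=\Phi(z)+\frac{e(z)\varphi(z)}{\sigma\sqrt n}+O(1/n),\qquad h=\frac{\varphi(z)}{\sigma\sqrt n}+O(1/n).$$

*Here $e$ is a polynomial depending on the dice and the player on roll. For equal dice, $e=\mu/2$ with A on roll and $e=-\mu/2$ with B on roll.*

The constant $e_A$ of Section 1 is $e(z_*)$ with A on roll.

*Proof.* Let $N_x$ be the number of rolls of a die $D$ needed to cover $x$ pips, and let $G(\xi)=\mathbb E\xi^D$. Summing over the value of $N_x$ gives

$$\sum_{x\ge1}\xi^x\,\mathbb Ee^{i\omega N_x}=\frac{e^{i\omega}\xi\,(1-G(\xi))}{(1-\xi)(1-e^{i\omega}G(\xi))}.$$

The ratio $(1-G)/(1-\xi)$ is a polynomial. By aperiodicity, the only zero of $1-e^{i\omega}G(\xi)$ with $|\xi|\le1$ and $|\omega|\le\pi$ is the simple one at $\xi=1$, $\omega=0$.

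By the residue theorem, $\mathbb Ee^{i\omega N_x}$ is therefore exponentially small in $x$ for $\omega$ away from 0. Near 0 it equals $\exp(x\,a_1(\omega)+a_0(\omega))$ up to an exponentially small error. Here $a_0$ and $a_1$ are analytic and vanish at 0, and

$$a_1(\omega)=\frac{i\omega}\mu-\frac{\operatorname{Var}D}{2\mu^3}\,\omega^2+O(\omega^3).$$

Let $\Delta=N^B_y-N^A_x$, with characteristic function $\chi$. Up to an exponentially small error, near 0 we have

$$\chi(\omega)=\exp\left(ik_1\omega-\tfrac12k_2\omega^2-\tfrac i6k_3\omega^3+O(n\omega^4)\right),$$

where

$$k_1=\frac d\mu+c_1,\qquad k_2=\frac{\sigma^2n}{\mu^2}+c_2d+O(1),\qquad k_3=c_3n+O(\sqrt n).$$

The constants $c_1,c_2,c_3$ vanish for equal dice.

A wins exactly when $\Delta\ge j$, where $j=0$ with A on roll and $j=1$ otherwise. Fourier inversion and the usual Edgeworth expansion of the integrand give

$$\begin{aligned}\Pr(\Delta\ge j)&=\frac12+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\operatorname{Im}\big(e^{-i\omega(j-1/2)}\chi(\omega)\big)}{2\sin(\omega/2)}\,d\omega\\&=\Phi(\zeta)+\frac{k_3(\zeta^2-1)\varphi(\zeta)}{6k_2^{3/2}}+O(1/n),\end{aligned}$$

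with $\zeta=(k_1-j+\frac12)/\sqrt{k_2}$. (The integrand is $O(n)$, so the range $|\omega|<n^{-2}$ may be discarded before the exponentially small errors are dropped.) Expanding about $z$ gives the formula for $P$.

Using the same rolls from different starting counts shows that

$$\Pr(\text{B wins and }m=j)=P(x-j,y)-P(x-j+1,y).$$

For $j\le2t$ this equals $\varphi(z)/(\sigma\sqrt n)+O(j/n)$. The same estimate holds for A's wins. Multiply by $2^{-j-1}$ and sum. The terms with $j>2t$ contribute $O(1/n)$. ∎

Since $P$ is monotone in each count, Lemma 2 also shows that $z$ is bounded whenever $P$ is bounded away from 0 and 1.

*A logarithmic bound*

**Lemma 3.** *There are $K$ and $n_0$ such that, whenever $n>n_0$ and $z\le2$,*

$$-Kht\le\ell_A\le(P-\tfrac45)^++Kht,\qquad \ell_C\le(P-\tfrac45)^++Kht.$$

*Proof.* There are finitely many states of length at most $n_0$. On them every loss is at most $C(n_0)h$ in absolute value. Let $\mathcal M_A$ be the set of states with $\frac1{10}\le P\le\frac13$, and let $\mathcal M_B$ be its mirror image.

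*A lower bound.* Let $\tau$ be A's optimal redoubling time, or the end of the game. Then $\ell_A(s)=\mathbb E\ell_A(s_\tau)$. Terminal values of $\ell_A$ are $0$ or $\frac15$, so (1) and Lemma 1(ii) give

$$\ell_A(s)\ge-\mathbb E\big[|\ell_B(s_\tau)|;\ s_\tau\in\mathcal M_B\big].\tag{2}$$

*An upper bound.* Let $\tau'$ be the first time that A is on roll with $u\ge0$, or the length is at most $n_0$, or the game ends. By (1), $\ell_A(s)\le\mathbb E\ell_A(s_{\tau'})$.

If $n_0$ is large, A cannot finish at a length above $n_0$ without first being on roll with $2\le z\le3$, where $u>0$. So if $\tau'$ is the end of the game and $n_{\tau'}>n_0$, then B has won and $\ell_A(s_{\tau'})=0$.

Suppose instead that A is on roll at $\tau'$, with $u\ge0$ and $n_{\tau'}>n_0$. Then $\ell_A(s_{\tau'})=P(s_{\tau'})-\frac45$. If this is A's first turn, that is at most $(P(s)-\frac45)^++Ch(s)$.

Otherwise let $s^-$ be the state at A's previous turn, so that $u(s^-)<0$. By Lemma 1(i), $P(s^-)\le\frac{13}{16}$ and $P(s_{\tau'})\ge\frac34$. By Lemma 2, both states lie in $\mathcal M_B$, and

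$$\ell_A(s_{\tau'})\le P(s_{\tau'})-P(s^-)-\ell_B(s^-)\le Ch(s_{\tau'})+|\ell_B(s^-)|.\tag{3}$$

*Induction on the length.* I claim that $|\ell_i|\le K_0h\log n$ on $\mathcal M_i$ for $n>n_0$ and $i=A,B$. Take $s\in\mathcal M_A$ with $n>4n_0$, and assume the claim for shorter states. The first-turn case above cannot occur.

Now $h(s^-)/h(s_{\tau'})\to1$ uniformly as $n_0\to\infty$. Hence (2) and (3) give, for $\nu=\tau$ or $\nu=\tau'$,

$$|\ell_A(s)|\le K_0\,\mathbb E\big[h(s_\nu)(\log n_\nu+\delta);\ n_\nu>n_0,\ s_\nu\in\mathcal M_B\big]+C(n_0)h(s),$$

where $\delta\to0$ as $n_0\to\infty$.

By Donsker's theorem, with probability bounded below, $z$ stays in $[-2,0]$ until the length has halved. At that moment $h$ is at least a constant times $h(s)$. This event is disjoint from $\{s_\nu\in\mathcal M_B,\ n_\nu>n/2\}$. Since $h(s_k)$ is a positive martingale,

$$\mathbb E\big[h(s_\nu);\ s_\nu\in\mathcal M_B,\ n_\nu>n/2\big]\le(1-c_0)h(s),$$

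with $c_0>0$ independent of large $n_0$. Therefore

$$|\ell_A(s)|/h(s)\le K_0(\log n+\delta-c_0\log2)+C(n_0).$$

Fix $n_0$ so that $\delta\le c_0/3$. Then choose $K_0\ge3C(n_0)/c_0$, large enough also to cover the lengths in $(n_0,4n_0]$. This closes the induction.

Inserting the claim in (2) and (3) proves the bounds on $\ell_A$ for general $s$.

*The centered cube.* Stop at $\tau'$ or at B's optimal initial double, whichever comes first. Until then $\ell_C(s_k)$ is a submartingale. At $\tau'$ the previous upper bounds apply, since $\ell_C=-\frac15$ after a win by B. At B's double, the mirror images of (1) and Lemma 1(iii) give $\ell_C\le\ell_A$ and $P\le\frac12$, and $\ell_A$ has already been bounded. ∎

Lemma 3 confines the cube decisions to a narrow band. There is a constant $C_1$ such that, for large $n$ and with A on roll,

$$\begin{aligned}d\le z_*\sigma\sqrt n-C_1t&\ \Longrightarrow\ u<0\text{ and A does not double or redouble},\\ d\ge z_*\sigma\sqrt n+C_1t&\ \Longrightarrow\ u>0.\end{aligned}\tag{4}$$

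Indeed, Lemma 1 covers $P<\frac12$ and $P>\frac{13}{16}$. In between, $|\ell_B|\le Kht$, while Lemma 2 gives $|P-\frac45|\ge cC_1ht$ outside the band. For large $C_1$ this fixes the sign of $u$. Below the band it also makes the doubling loss in (1) exceed $Kht$, which bounds the loss from waiting.

*The losses vary slowly*

**Lemma 4.** *Let $z(s)$ lie in a compact subset of $(-\infty,z_*)$. Suppose the length of $s'$ differs from that of $s$ by $O(n^{0.6})$, and its lead by $O(n^{0.3})$. Then $\ell_A(s)/h(s)-\ell_A(s')/h(s')$ is negligible.*

*Proof.* Play the longer game forward by the integer part of the difference in lengths, counted in rounds. Add one roll if needed to put the same player on roll. Corresponding counts in the two games now differ by $O(n^{0.3})$ in expected absolute value.

Play both games for another $\lfloor n/t^2\rfloor$ rounds. By F1, applied to each count, the laws of the final states are within $O(tn^{-0.2})$ in total variation.

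By Hoeffding's inequality, with probability $1-O(n^{-2})$ both games keep a length above $n/2$ and keep $z$ in a slightly larger compact subset of $(-\infty,z_*)$. There A does not redouble, by (4), so $\ell_A$ evolves as a martingale. Also $\ell_A=O(t/\sqrt n)$ there, by Lemma 3, and $\ell_A$ is bounded everywhere.

Hence $\ell_A(s)-\ell_A(s')=O(t^2n^{-0.7})$. By Lemma 2, $h(s)$ has order $n^{-1/2}$ and $h(s')/h(s)-1$ is negligible. ∎

For each large integer $k$, choose a state with length $k+O(1)$ and lead $-z_*\sigma\sqrt k+O(1)$. Let $\Lambda_A(t)$ be the value of $\ell_A/h$ there for $\log k\le t<\log(k+1)$, and set $\Lambda_A=0$ for smaller $t$. Define $\Lambda_B$ by the mirror construction.

These are the players' losses in pips at their own take points. By Lemmas 3 and 4, $\Lambda_i(t)=O(t)$, and $\Lambda_i(\log n)$ changes negligibly when $n$ changes by $O(n^{0.6})$.

*Timing a single double*

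The next lemma solves the parking problem [12] in the form needed here. Let $w=w_\theta$. Put $a=-q_A$ if $\theta=1$, and $a=-q'_A$ if $\theta=\frac12$.

Start a walk with steps $X$ at a real number $r$, and stop it when it is first in $[a,\infty)$. Let $v(r)$ be the expected value of $w$ at the stopping point.

**Lemma 5.** *The function $v$ is 1-Lipschitz, is bounded on every half-line $(-\infty,r_0]$, and satisfies*

$$v(r)=\min\{w(r),\ \mathbb Ev(r+X)\}.$$

*The difference $\mathbb Ev(r+X)-w(r)$ is positive on $(a,0]$. It is negative and bounded away from zero on $(-\infty,a-\varepsilon]$, for each $\varepsilon>0$. If $\theta=1$, then uniformly over intervals $I\subset(-\infty,a]$,*

$$\int_Iv=\kappa_A|I|+O(1).\tag{5}$$

*Proof.* Boundedness holds because the steps are bounded. Set

$$f(r)=\mathbb Ew(r+H)-w(r)=\mathbb EH\,\big(1-(1+\theta)\Pr(R\le-r)\big).$$

This function is continuous and nondecreasing, vanishes only at $a$, and is strictly increasing on $[a,0]$.

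Let $H_1,H_2,\dots$ be the successive increments of the walk's record highs. They are independent copies of $H$. For any bounded stopping time $N$ of this sequence,

$$\mathbb Ew(r+H_1+\dots+H_N)=w(r)+\mathbb E\sum_{j<N}f(r+H_1+\dots+H_j).$$

The sum is smallest when it contains exactly the negative terms, and that rule gives $v(r)$. So $v$ is an infimum of 1-Lipschitz functions. Moreover $v=w$ on $[a,\infty)$, and $v\le w+f$ below $a$.

For every $r$ we have $\mathbb Ev(r+H)-v(r)=f^+(r)$. Reading F4 as an identity between shift operators gives

$$\mathbb Ev(r+X)-v(r)=f^+(r)-\mathbb Ef^+(r-H').$$

The right side is nonnegative, and is zero for $r\le a$. It is positive on $(a,0]$ because $\Pr(H'>0)>0$. This proves everything except (5).

Finally,

$$\mathbb Ev(r+R)=\frac1{\mathbb EH}\,\mathbb E\int_r^{r+H}v$$

has derivative $f^+(r)/\mathbb EH$, which is zero for $r\le a$. On that half-line it therefore equals $\mathbb Ew(a+R)$, which is $\kappa_A$ when $\theta=1$. Integrate over $I$. Since $R$ is bounded and $v$ is bounded on the relevant half-line, this gives (5). ∎

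For a state with A on roll, put

$$Y(s)=d-d_{80}(n)+\Lambda_B(t).$$

**Lemma 6.** *Fix $p\ge1$. Suppose A is on roll and $|d-z_*\sigma\sqrt n|\le t^p$. Then $u/h-Y$ is negligible. For either pair $(\ell,\theta)$ in (1), with the corresponding $v$,*

$$\frac{\ell(s)}{h(s)}=v(Y)-\Lambda_B(t)+O(t^{-3}),\qquad \frac{\mathbb E\ell(s_1)}{h(s)}=\mathbb Ev(Y+X)-\Lambda_B(t)+O(t^{-3}).$$

*Proof.* Follow the game for $k_0=\lceil t^{2p+8}\rceil$ rounds. Let $Y_k$ be $Y(s)$ plus the change in the lead over the first $k$ rounds.

Every state that can be reached differs from $s$ by at most a fixed power of $t$ in each count. By Lemma 2 and the mirror image of Lemma 4, the quantities

$$\frac{h(s_{2k})}{h(s)}-1,\qquad \frac{\ell_B(s_{2k})}{h(s)}-\Lambda_B(t),\qquad \frac{u(s_{2k})}{h(s)}-Y_k$$

are uniformly negligible. B does not double in these states, by the mirror image of Lemma 1(iii).

Let $\psi_k=\ell(s_{2k})/h(s)+\Lambda_B(t)$, and write $\mathbb E_k$ for expectation given the first $k$ rounds. By (1),

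$$\psi_k=\min\{w(Y_k)+\text{negligible},\ \mathbb E_k\psi_{k+1}\}.$$

Compare this with Lemma 5, and set $\epsilon_k=|\psi_k-v(Y_k)|$.

- If $Y_k\ge1$, then $u>0$ and doubling is optimal, so $\epsilon_k$ is negligible.
- If $Y_k<1$, then $\epsilon_k\le\mathbb E_k\epsilon_{k+1}+\text{negligible}$. Also $\epsilon_k=O(t)$, by Lemma 3 and its mirror image.

Iterating and using F2,

$$\epsilon_0\le\text{negligible}+O(t)\Pr\Big(\max_{k\le k_0}Y_k<1\Big)=O(t^{-3}).$$

This is the first estimate. For the second, apply the first to $s_2$ with $p+1$ in place of $p$, and use $\mathbb E\ell(s_1)=\mathbb E\ell(s_2)$. ∎

*From one cash point to the next*

For $\zeta<z_*$, let $T_\zeta$ be the time taken to go from $\zeta$ to $z_*$ by the Ornstein–Uhlenbeck process with generator $\frac12f''(z)-\frac z2f'(z)$. It has no atoms, and it has an exponential tail uniformly for $\zeta$ in compact sets. The standard formula for mean passage times gives

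$$\mathbb ET_\zeta=2\int_\zeta^{z_*}\frac{\Phi(r)}{\varphi(r)}\,dr,\qquad\text{so}\qquad \mathbb ET_{-z_*}=\Theta.$$

For the next two lemmas, let A be on roll in $s$, with $d=\zeta\sigma\sqrt n+O(1)$ and $\zeta$ in a compact subset of $(-\infty,z_*)$. Choose $M$ so that $\Pr(T_\zeta\ge M\log t)=O(t^{-4})$, and put $N=nt^{-M}$.

Let $\tau$ now be the first time that one of the following happens:

- A is on roll with a lead of at least $z_*\sigma\sqrt{\text{current length}}-t^2$;
- the length is at most $N$;
- the game ends.

Let $F$ be the event that the first alternative occurs and $n_\tau>N$.

**Lemma 7.** *For $f=1$ and for $f=\Lambda_B$,*

$$\frac{\mathbb E[h(s_\tau)f(\log n_\tau);F]}{h(s)}=\mathbb E[f(t-T_\zeta);\ T_\zeta<M\log t]+\text{negligible}.$$

*Proof.* Let the dice continue to be rolled after the game ends. By F3 and Hoeffding's inequality, outside an event of negligible probability the following hold for all $k\le n$:

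- the lead after $k$ rounds is $\sigma(\zeta\sqrt n+W_k)+O(t^2)$;
- the length after $k$ rounds is $n-k+O(t\sqrt n)$;
- $|W_k|\le t\sqrt n$, and $W$ oscillates by at most $t$ on $[k,k+1]$.

In particular the game does not end at a length above $N$. For $k\le n-N/2$, the square root of the length differs from $\sqrt{n-k}$ by at most a fixed power of $t$.

Let $\eta$ be the first time $r$ at which $\zeta\sqrt n+W_r\ge z_*\sqrt{n-r}$. Let $\eta_\pm$ be the corresponding times when the boundary is shifted by $\pm t^p$. Let $k_1$ be the first round at which the lead condition in the definition of $\tau$ holds. Truncate all four times at $n-N/2$. For a large fixed $p$, both $k_1$ and $\eta$ lie in $[\eta_-,\eta_++1]$.

The boundary is decreasing. So $\eta_+\le\eta_-+\sqrt n$, unless $W$ fails to rise by $2t^p$ within time $\sqrt n$ after $\eta_-$. That has negligible probability.

The event $|\eta-(n-N)|\le n^{0.6}$ also has negligible probability. It requires either that $W$ be within $n^{0.4}$ of a prescribed value at time $n-N-n^{0.6}$, or that $W$ move by $n^{0.4}/2$ during the next $2n^{0.6}$ time units.

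Thus, outside an event of negligible probability, $F$ coincides with $\{\eta<n-N\}$, and on it $|n_\tau-(n-\eta)|\le n^{0.6}$.

On $F$, Lemma 2 gives

$$\frac{h(s_\tau)}{h(s)}=\frac{\varphi(z_*)}{\varphi(\zeta)}\sqrt{\frac n{n_\tau}}+\text{negligible},$$

which is at most a fixed power of $t$. By the slow variation of $\Lambda_B$, the left side of the lemma therefore differs negligibly from

$$\mathbb E\left[\frac{\varphi(z_*)/\sqrt{n-\eta}}{\varphi(\zeta)/\sqrt n}\ f(\log(n-\eta));\ \eta<n-N\right].$$

The fraction is the likelihood ratio, at time $\eta$, for conditioning $\zeta\sqrt n+W$ to vanish at time $n$. Under that conditioning, $(\zeta\sqrt n+W_r)/\sqrt{n-r}$, run on the clock $\log\frac n{n-r}$, is the Ornstein–Uhlenbeck process above. So $\log(n-\eta)$ becomes $t-T_\zeta$, and the event $\eta<n-N$ becomes $T_\zeta<M\log t$. ∎

**Lemma 8.** *Uniformly for such states $s$,*

$$\frac{\ell_A(s)}{h(s)}=\kappa_A-\mathbb E\Lambda_B(t-T_\zeta)+O(t^{-3}).$$

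*Proof.* Because leads are integers, the cost $v(Y)$ of an individual double depends on the fractional part of the cash threshold. I remove this dependence by averaging over slightly longer races.

Let $s^{(j)}$ be $s$ with $j$ pips added to both counts, for $0\le j<J=\lceil t^4\sqrt n\rceil$. Use the same rolls in all these games. The shift preserves the lead and increases the length, so by (4) A redoubles in none of them before $\tau$. Hence

$$\ell_A(s^{(j)})=\mathbb E\,\ell_A(s^{(j)}_\tau).\tag{6}$$

By Lemma 2, the shift changes $h(s)$, and on $F$ also $h(s_\tau)$, by a negligible relative amount. By Lemma 4, the left side of (6) differs from $\ell_A(s)$ by a negligible multiple of $h(s)$.

*Off $F$.* Lemma 3 gives $|\ell_A(s_\tau^{(j)})|\le Ct\,h(s_\tau^{(j)})$. The martingale property of $h$ and Lemma 7 with $f=1$ give

$$\mathbb E[h(s_\tau^{(j)});F^c]=h(s^{(j)})-\mathbb E[h(s_\tau^{(j)});F]=O(t^{-4})\,h(s).\tag{7}$$

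So $F^c$ contributes $O(t^{-3})h(s)$ to (6).

*On $F$.* Here $Y(s_\tau)=-t^2+O(t)<a$. Expanding the square root and using the slow variation of $\Lambda_B$,

$$Y(s_\tau^{(j)})=Y(s_\tau)-j\lambda+\text{negligible},\qquad \lambda=\frac{z_*\sigma}{2\mu\sqrt{n_\tau}}.$$

The mesh $\lambda$ is negligible. The total range $J\lambda$ is at least a constant times $t^4$ and at most a fixed power of $t$.

By (5) and the Lipschitz property, the average over $j$ of $v(Y(s_\tau^{(j)}))$ is $\kappa_A+O(t^{-4})$. Lemma 6 now gives

$$\frac1J\sum_{j<J}\ell_A(s_\tau^{(j)})=h(s_\tau)\big(\kappa_A-\Lambda_B(\log n_\tau)+O(t^{-3})\big).$$

Average (6) over $j$ and apply Lemma 7. Removing the restriction $T_\zeta<M\log t$ costs $O(t)\cdot O(t^{-4})$. ∎

*Proof of Theorem 2*

Write $T=T_{-z_*}$ and $\mathcal Kf(t)=\mathbb Ef(t-T)$. Lemmas 4 and 8 and their mirror images give the renewal equations

$$\Lambda_A+\mathcal K\Lambda_B=\kappa_A+O(t^{-3}),\qquad \Lambda_B+\mathcal K\Lambda_A=\kappa_B+O(t^{-3}).\tag{8}$$

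For $t\ge0$ define

$$f_1=\Lambda_A-\Lambda_B-2\rho t,\qquad f_2=\Lambda_A+\Lambda_B-\tfrac12(\kappa_A+\kappa_B),$$

and let both vanish for $t<0$. They are locally bounded and piecewise continuous.

Since $2\rho\,\mathbb ET=\kappa_A-\kappa_B$, subtracting the equations (8) gives $f_1-\mathcal Kf_1=O(t^{-3})$. By F5, $f_1$ converges to a finite limit.

Adding them shows that $r=f_2+\mathcal Kf_2$ is $O(t^{-3})$. Then

$$f_2-\mathcal K^2f_2=r-\mathcal Kr.$$

The right side is $O(t^{-3})$ and has integral zero. By F5, applied to the sum of two independent copies of $T$, we get $f_2\to0$.

Therefore there are constants with $b_A+b_B=\frac12(\kappa_A+\kappa_B)$ such that

$$\Lambda_A(t)=b_A+\rho t+o(1),\qquad \Lambda_B(t)=b_B-\rho t+o(1).\tag{9}$$

*Parts (a) and (b).* Outside the band in (4) all the decisions are already known. Inside it, (9) gives $Y=d-\gamma_A(n)+o(1)$, and $u/h=Y+o(1)$ by Lemma 6. This proves the pass threshold. The condition for a take, $u<0$, reads $1-P>\frac15+\ell_B$. In the band $\ell_B=g(n)(\beta_B(n)+o(1))$, which gives (b).

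By (1) and Lemma 6, the loss from waiting minus the loss from doubling is

$$h\,\big(\mathbb Ev(Y+X)-w(Y)+o(1)\big).$$

By Lemma 5, for large $n$ this is negative when $Y\le a-\varepsilon$. By the same lemma and continuity, there is an $\varepsilon'>0$ such that for large $n$ it is positive when $a+\varepsilon\le Y\le\varepsilon'$. When $Y\ge\varepsilon'$ we have $u>0$, so doubling is optimal. The two values of $a$ give the two remaining thresholds.

*Part (c).* Insert (9) in Lemma 8, and use Lemma 2 for $h$. Lemma 4 covers the states with B on roll.

*Part (d).* By symmetry assume that A is on roll. Let $\nu$ be the earlier of $\tau$ and the first time B is on roll with $d\le-z_*\sigma\sqrt{\text{current length}}+t^2$. By (4) and its mirror image nobody doubles before $\nu$, so $\ell_C(s)=\mathbb E\ell_C(s_\nu)$.

If $n_\nu>N$, one of the two lead conditions has just been met. By Lemma 6 and its mirror image, $\ell_C/h$ then equals $-\Lambda_B(\log n_\nu)+O(1)$ or $\Lambda_A(\log n_\nu)+O(1)$. By (9), both are $\rho t+O(\log t)$.

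If $n_\nu\le N$, then $\nu=\tau$ and $F$ fails. By Lemma 3, its mirror image and (7), this event contributes $O(t^{-3})h(s)$.

Hence $\ell_C(s)/h(s)=\rho t+O(\log t)$, which is (d). ∎

*Proof of Theorem 1*

For equal dice, symmetry gives $\Lambda_A=\Lambda_B$ and $\rho=0$. By (9), both functions tend to $\kappa/2$. Since $e_A=\mu/2$, the thresholds and the take point follow from Theorem 2(a) and (b).

Lemma 8 gives $\ell_A/h\to\kappa-\kappa/2=\kappa/2$, uniformly for $z$ in compact subsets of $(-\infty,z_*)$. With Lemmas 2 and 4, this is the stated formula for $V_A$. ∎

## Appendix 2: numerical values for backgammon dice

The values here are numerical approximations without a certified error bound. No proof uses them.

The density of $R$ is a constant $p_j$ on each interval $(j,j+1)$. For equal dice $X$ is symmetric, and the second factor in F4 is a constant multiple of $1-\mathbb E\xi^{-H}$. Dividing F4 by $(1-\xi)(1-\xi^{-1})$ and comparing coefficients gives

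$$\sum_{j\ge0}p_jp_{j+k}=\frac{2\,\mathbb E(X-k)^+}{\sigma^2},\qquad k\ge0.$$

For backgammon dice $|X|\le21$, so there are 21 unknowns. Solving the factorization by iteration gives:

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $p_j$ | .208 | .164 | .127 | .098 | .076 | .060 | .050 | .042 | .035 | .030 | .026 |

| $j$ | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 | 20 |
|---|---|---|---|---|---|---|---|---|---|---|
| $p_j$ | .022 | .018 | .014 | .011 | .008 | .005 | .003 | .002 | .001 | .0004 |

This distribution has median about 3.0, two-thirds quantile about 4.9, and mean absolute deviation from the median about 2.99. For the ratio in Section 3, $\mathbb E|X|=679/162\approx4.19$.

## References

1. Keeler, E. and Spencer, J. "Optimal Doubling in Backgammon", Operations Research, Vol. 23, No. 6, 1975.
2. Janowski, R. "Take-Points in Money Games", bkgm.com, http://www.bkgm.com/articles/Janowski/cubeformulae.pdf
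3. Higgins, M. "Cube Handling In Backgammon Money Games Under a Jump Model", arXiv:1203.5692, 2012.
4. Zadeh, N. and Kobliska, G. "On Optimal Doubling in Backgammon", Management Science, Vol. 23, No. 8, 1977.
5. Thorp, E. "Backgammon: The Optimal Strategy for the Pure Running Game", in Optimal Play: Mathematical Studies of Games and Gambling, 2007.
6. Ross, A., Benjamin, A. and Munson, M. "Estimating Winning Probabilities in Backgammon Races", in Optimal Play: Mathematical Studies of Games and Gambling, 2007.
7. Trice, W. Backgammon Boot Camp, Fortuitous Press, 2004.
8. Benjamin, A. "The Art of the Long Race", Math Overboard column, https://sites.math.rutgers.edu/~zeilberg/expmath/LongRaceAB.pdf
9. Ju, H., Leifer, D., Miller, S. J., Padmanabhan, S. A., Sun, C., Tichi, L., Tocher, B. and Wallace, K. "Optimal Doubling Thresholds in Backgammon-like Stochastic Games", arXiv:2410.19178, 2024.
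10. Chernoff, H. "Sequential Tests for the Mean of a Normal Distribution IV (Discrete Case)", Annals of Mathematical Statistics, Vol. 36, 1965.
11. Lai, T. L., Yao, Y.-C. and AitSahlia, F. "Corrected Random Walk Approximations to Free Boundary Problems in Optimal Stopping", Advances in Applied Probability, Vol. 39, 2007.
12. Woodroofe, M., Lerche, H. R. and Keener, R. "A Generalized Parking Problem", in Statistical Decision Theory and Related Topics V, Springer, 1994.
13. Petrov, V. V. Sums of Independent Random Variables, Springer, 1975.
14. Lawler, G. and Limic, V. Random Walk: A Modern Introduction, Cambridge University Press, 2010.
15. Komlós, J., Major, P. and Tusnády, G. "An Approximation of Partial Sums of Independent RV's, and the Sample DF. II", Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, Vol. 34, 1976.
16. Feller, W. An Introduction to Probability Theory and Its Applications, Vol. II, second edition, Wiley, 1971.
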